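# How Much Recall Does Fixpoint Approximation of Strategic Abilities Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixpoint lower bound of Jamroga, Knapik and Kurpiewski is a sufficient test for strategic ability under imperfect information. It can miss winning strategies when agents forget what they have recently done. A natural repair is to let every agent remember her last $k$ actions and observations, and to increase $k$ until the test succeeds.

In this paper, we ask when that search may be stopped in a model with $n$ states. For negation-free formulae about a single agent, $2\cdot 3^n$ steps of recall per nested modality are as good as any finite number. The order $3^n$ is optimal if the number of actions is unrestricted, and deciding whether some $k$ works is EXPTIME-complete. If a negation-free formula nests the abilities of several individual agents, a cutoff can still be computed, but it is not elementary. For coalitions of two agents there is no computable cutoff, even for safety goals that can be achieved without memory. There is none for a single agent either, once strategic modalities may be negated.

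## 1 Introduction

Exact verification of the strategic logic $\mathrm{ATL_{ir}}$ is NP-hard [16]. Jamroga, Knapik and Kurpiewski [8] therefore translate a formula $\varphi$ to a fixpoint formula $tr(\varphi)$ that implies it. The method was developed further in [9, 11]. The bound is not tight on some standard benchmarks, and [8, Section 6.1] traces this to agents who forget their own actions of a few steps earlier.

The diagnosis suggests evaluating $tr(\varphi)$ in a model $M^k$ where agents remember their last $k$ steps. But how many steps are needed? If the bound is still false for a large $k$, is there any point in trying a larger one?

Similar refinements have been used before. Belardinelli et al. [2] approximate perfect recall by model checking under bounded recall. In control theory, the $\ell$-complete abstractions of Moor and Raisch [14] retain a window of inputs and outputs, and are refined until a controller is found; see also [12]. We know of no cutoff for the fixpoint bound, and of no earlier treatment of whether it eventually succeeds. This is a different problem from the existence of a bounded recall or finite memory strategy [2, 18]. In our hard safety instances, a memoryless winning strategy is evident. What takes so much recall is to make the fixpoint recognize that the agents can win.

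In this paper, we determine how the answer depends on the formula.

| Formulae | Largest finite $k$ needed | Does some $k$ work? |
|---|---|---|
| negation-free, one agent | $\Theta(3^n)$ at fixed nesting depth | EXPTIME-complete |
| negation-free, singleton coalitions | computable, not elementary | decidable |
| $\langle\!\langle a,b\rangle\!\rangle\mathsf G\,p$ | no computable bound | undecidable |
| one agent, with negation | no computable bound | undecidable |

The positive results come from a semantics that describes the limit of the approximations. In that semantics, an agent must repeatedly re-establish the knowledge on which her strategy depends.

Several known ideas enter the proofs. The limit semantics combines the subset construction of [15] with an adaptation of the alternating-color technique of [10]. The $3^n$ example spends one action on each step of an enumeration, as in Burkhard's work on directing words [5]. The non-elementary bound uses Stockmeyer's counters [17]. Nested knowledge with perfect recall is known to be non-elementary [13], but here we must do without negation. For coalitions, we encode computations by chains of indistinguishable histories, as in [4, 13]. The additional difficulty is that a sliding window has no fixed origin. The construction for negation follows the simulation of counters by parametric clocks [1, 3].

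## 2 Approximating Strategic Ability

We recall the definitions of [8] and add bounded recall to them.

### 2.1 Models, Histories, Views

A *model* $M$ is a finite concurrent epistemic game structure. It has $n$ states, labeled with propositions. Every agent $a$ has an equivalence relation $\sim_a$ on states and a nonempty set of actions in each state, the same throughout a $\sim_a$-class. A joint action of all the agents determines the next state. When we say that an action leads to "any" state of some set, an additional opponent agent makes the choice. A *uniform strategy* of $a$ selects an action for each $\sim_a$-class, and a uniform strategy of a coalition is a tuple of those.

A *history* $h=q_0\bar\alpha_1q_1\dots\bar\alpha_jq_j$ is a finite path together with its joint actions. It may start in any state, and its length is $|h|=j$. States are identified with histories of length $0$. The *view* $view_a(h)$ replaces each state by its $\sim_a$-class, and each joint action by the action of $a$. By an *$a$-view* we always mean the view of some history. The operation $suf_k$ keeps the last $k$ steps of a history or view, or all of them if there are fewer.

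A *successor* of a view $w$ under action $\alpha$ is a view of the form $w\alpha O$. If $u$ is a suffix of $w$, then $uα O$ is also a view. The *knowledge set* $kn(w)$ consists of the last states of the histories with view $w$. Note that $kn(w)\subseteq kn(u)$, and that $kn(w)$ determines the possible continuations $\alpha O$ and the sets $kn(w\alpha O)$.

### 2.2 The Lower Bound

The formula $\langle\!\langle A\rangle\!\rangle\gamma$ holds at $q$ if some uniform strategy of $A$ enforces $\gamma$ from all the states that some member of $A$ cannot tell from $q$. Here $\gamma$ is $\mathsf X\varphi$, $\mathsf G\varphi$ or $\varphi_1\mathsf U\varphi_2$, and $\mathsf F\varphi$ stands for $\top\mathsf U\varphi$. We write $\langle A\rangle$ for $\langle\!\langle A\rangle\!\rangle\mathsf X$. The operators $K_a$, $E_A$ and $C_A$ denote individual, mutual and common knowledge.

Let $Q$ be the common knowledge class of $q$ for $A$. The *steadfast* formula $\langle A\rangle^\bullet\varphi$ holds at $q$ if, under some uniform strategy of $A$, every path starting in $Q$ satisfies $\varphi$ at some position $i\ge1$ and stays in $Q$ before that position. The range of $i$ is left implicit in [8]. Allowing $i=0$ would collapse the greatest fixpoint below to $C_A\,tr(\varphi)$.

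The translation $tr$ preserves literals, $\wedge$ and $\vee$, and satisfies

$$
\begin{aligned}
tr(\langle A\rangle\varphi)&=\langle A\rangle\, tr(\varphi),\\
tr(\langle\!\langle A\rangle\!\rangle\mathsf G\varphi)&=\nu Z.\big(C_A\,tr(\varphi)\wedge\langle A\rangle^\bullet Z\big),\\
tr(\langle\!\langle A\rangle\!\rangle\varphi_1\mathsf U\varphi_2)&=\mu Z.\big(E_A\,tr(\varphi_2)\vee(C_A\,tr(\varphi_1)\wedge\langle A\rangle^\bullet Z)\big).
\end{aligned}
$$

Knowledge is definable by $K_a\varphi\equiv\langle\!\langle a\rangle\!\rangle\varphi\mathsf U\varphi$, and $tr(K_a\varphi)\equiv K_a\,tr(\varphi)$. Negated modalities are translated in [8] by means of the perfect information upper bound. We will only need the resulting equivalence $tr(\neg K_ap)\equiv\neg K_ap$ for propositions $p$.

A formula is *negation-free* if only propositions are negated in it. It is *individual* if all its coalitions are singletons, and *single-agent* if they are all the same singleton. Its *depth* is the nesting depth of strategic modalities.

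**Proposition 1.**

1. *$tr(\langle\!\langle A\rangle\!\rangle\mathsf G\varphi)$ holds at $q$ iff there is an* invariant*: a set $Z\ni q$ of states satisfying $tr(\varphi)$ that is closed under $\sim_a$ for all $a\in A$, and under the transitions allowed by some uniform strategy of $A$.*
2. *$\langle a\rangle\varphi$ implies $\langle a\rangle^\bullet\varphi$.*
3. *If $tr(\langle\!\langle a\rangle\!\rangle\varphi_1\mathsf U\varphi_2)$ holds at $q$, then some uniform strategy enforces $(K_a\,tr(\varphi_1))\,\mathsf U\,(K_a\,tr(\varphi_2))$ from the class of $q$.*

*Proof.* **Case 1:** The greatest fixpoint is a union of common knowledge classes. If $Z$ is such a union, a class $Q\subseteq Z$ satisfies $\langle A\rangle^\bullet Z$ iff some uniform strategy sends $Q$ into $Z$ in one step. The strategies for different classes can be combined, because no $\sim_a$ with $a\in A$ links them.

**Case 2:** Take $i=1$.

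**Case 3:** Theorem 1 of [8] states that the least fixpoint above implies the corresponding until formula. Apply it to propositions naming $K_a\,tr(\varphi_1)$ and $K_a\,tr(\varphi_2)$, and use $K_aK_a\equiv K_a$. ∎

### 2.3 Adding Recall

The states of $M^k$ are the histories of $M$ of length at most $k$. Propositions and available actions are those of the last state. A joint action appends a step and applies $suf_k$. Two histories are indistinguishable to $a$ iff they have the same $a$-view. Thus $M^0=M$, and $M^k,q\models tr(\varphi)$ certifies that $\varphi$ holds for agents with $k$ steps of recall.

The *recall threshold* $rec(M,q,\varphi)$ is the least $k$ such that $M^k,q\models tr(\varphi)$, or $\infty$ if there is none.

## 3 Cutoffs for Individual Abilities

In this section, all formulae are negation-free and individual. We first show why perfect recall does not describe the limit of the approximations, and then define a semantics that does.

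### 3.1 Why Perfect Recall Is Not the Limit

**Example 1.** Take states $\iota,q,\bot$, with $p$ false only at $\bot$. Agent $a$ recognizes $\iota$, but $q\sim_a\bot$. From $\iota$ the system moves to $q$. Afterwards, *wait* preserves the state and *err* leads to $\bot$.

Waiting forever wins $\langle\!\langle a\rangle\!\rangle\mathsf G\,p$ from $\iota$. However, after $k$ waits the agent in $M^k$ cannot rule out an earlier *err*. Hence there is no invariant, and the threshold is $\infty$.

It is therefore not enough for the agent to know that she is safe. She must regain that knowledge from recent evidence before the old evidence expires.

### 3.2 The Relay Game

Fix an agent $a$ and a set of $a$-views called *good*. Positions of the *relay game* are pairs $(w,u)$, where $w$ is an $a$-view and $u$ is a suffix of $w$. Intuitively, $w$ is the evidence in use and $u$ is its future replacement. A round has three moves.

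1. The agent chooses an action $\alpha$.
2. The opponent chooses a successor $w\alpha O$ of $w$.
3. The agent either continues to $(w\alpha O,u\alpha O)$, or *hands over* to $(u\alpha O,O)$.

The agent wins if all the first components are good and she hands over infinitely often.

We now define the *limit semantics* $h\Vdash\varphi$ on histories. Literals are evaluated in the last state, and $\wedge,\vee$ as usual. An $a$-view is *$\psi$-good* if $h'\Vdash\psi$ for every history $h'$ with that view. For $w=view_a(h)$:

- $h\Vdash\langle a\rangle\psi$ iff, for some action, all the successors of $w$ under it are $\psi$-good.
- $h\Vdash\langle\!\langle a\rangle\!\rangle\psi_1\mathsf U\psi_2$ iff $a$ can force a $\psi_2$-good view from $w$, passing only through $\psi_1$-good views before it. In this *until game*, $a$ chooses actions and the opponent chooses successors.
- $h\Vdash\langle\!\langle a\rangle\!\rangle\mathsf G\psi$ iff $a$ wins the relay game for $\psi$-good views from $(w,suf_0(w))$.

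**Proposition 2.** *The set $\{h\mid h\Vdash\varphi\}$ is effectively regular. For each strategic subformula one can compute $N\ge1$ such that, whenever the agent wins its game, she can win within $N$ rounds (until), or with a handover in every $N$ consecutive rounds (relay).*

*If $\varphi$ mentions only agent $a$, then $h\Vdash\varphi$ depends only on the last state of $h$ and on $kn(view_a(h))$, and one can take $N\le3^n$.*

*Proof.* We use induction on $\varphi$. The propositional cases are immediate.

For a modality of $a$, take deterministic automata for its operands. Associate with each history the tuple of its last state and the states that these automata reach on it. Let $D(w)$ be the set of the tuples of all the histories with view $w$. Then $D(w)$ determines the last class of $w$, whether $w$ is good for each operand, the possible continuations $\alpha O$, and each $D(w\alpha O)$. In the single-agent case, the induction hypothesis allows us to use $D(w)=kn(w)$ instead.

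Thus $w\mapsto D(w)$ and $(w,u)\mapsto(D(w),D(u))$ are bisimulations from the until and relay games onto finite reachability and Büchi games. For all three modalities, truth at $h$ is therefore a computable function of $D(view_a(h))$. This gives regularity.

Let $N$ be the number of pairs $(D(w),D(u))$. The finite games admit positional winning strategies. Such a strategy allows no cycle before the goal in the until game, and no cycle without a handover in the relay game. This gives the bounds on rounds. Finally, there are at most $3^n$ pairs of sets $kn(w)\subseteq kn(u)$. ∎

### 3.3 The Cutoff Theorem

Let $c(\varphi)=0$ for literals. Otherwise, let $c(\varphi)$ be the maximum of $c$ over the operands of $\varphi$, increased by $2N$ if $\varphi$ begins with a strategic modality.

**Theorem 1.** *For a negation-free individual formula $\varphi$, the following are equivalent:*

1. *$M^k,q\models tr(\varphi)$ for some $k$;*
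2. *$q\Vdash\varphi$;*
3. *$M^k,q\models tr(\varphi)$ for all $k\ge c(\varphi)$.*

*The number $c(\varphi)$ is computable from $M$ and $\varphi$. For single-agent formulae, $c(\varphi)\le2\cdot3^n\cdot depth(\varphi)$.*

*Proof.* The claims about $c(\varphi)$ follow from Proposition 2. For the equivalence, we prove two statements by simultaneous induction on $\varphi$.

**(A)** If $M^k,h\models tr(\varphi)$, then $h\Vdash\varphi$.

**(B)** If $h\Vdash\varphi$ and $k\ge|h|+c(\varphi)$, then $M^k,g\models tr(\varphi)$ for every state $g$ of $M^k$ with suffix $h$.

Applying (B) with a large $k$, and then (A), gives a third.

**(C)** If $h\Vdash\varphi$ and $h$ is a suffix of a history $g$, then $g\Vdash\varphi$.

The propositional cases are immediate, so let $\varphi$ begin with a modality of $a$. We identify the $\sim_a$-classes of $M^k$ with their views. Let $Cyl(w)$ be the set of states of $M^k$ whose $a$-view ends with $w$. It is a union of classes. For each operand $\psi$, the induction hypothesis yields the following.

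**(A′)** If $tr(\psi)$ holds throughout the class $suf_k(w)$, then $w$ is $\psi$-good.

**(B′)** If $w$ is $\psi$-good and $k\ge|w|+c(\psi)$, then $K_a\,tr(\psi)$ holds throughout $Cyl(w)$.

Here (A′) uses (A) and (C), and (B′) uses (B). The definition of $M^k$ gives one more fact.

**(∗)** If $|w|<k$, every transition from $Cyl(w)$ in which $a$ plays $\alpha$ ends in $Cyl(w\alpha O)$ for some successor $w\alpha O$ of $w$.

Put $w_0=view_a(h)$.

**Case 1:** $\varphi=\langle a\rangle\psi$. For (A), let $\alpha$ be a witnessing action on the class $w_0$. For every history with a view of the form $w_0\alpha O$, its $k$-suffix is an $\alpha$-successor of a state in that class, and so satisfies $tr(\psi)$. By (A) and (C) for $\psi$, all these views are $\psi$-good. Statement (B) follows from (∗) and (B′).

**Case 2:** $\varphi=\langle\!\langle a\rangle\!\rangle\psi_1\mathsf U\psi_2$. For (A), take the strategy $s$ that Proposition 1(3) provides in $M^k$, and play $s(suf_k(w))$ at each view $w$. Consider an infinite play $w_0,w_1,\dots$. By König's lemma there are histories $h_0,h_1,\dots$ with these views, each extending the previous one. Their $k$-suffixes form an outcome of $s$ from $h_0\sim_a h$. By (A′), the play is winning.

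For (B), fix a strategy that wins from $w_0$ within $N$ rounds. All the views $w$ on its plays, up to the goal, have length at most $|h|+N$. We show by backward induction that each such $Cyl(w)$ lies in the least fixpoint. At the goal this follows from (B′). Before the goal it follows from (B′), (∗) and Proposition 1(2).

**Case 3:** $\varphi=\langle\!\langle a\rangle\!\rangle\mathsf G\psi$. For (A), take an invariant $Z\ni h$ in $M^k$ and its strategy $s$. At position $(w,u)$ the agent plays $\alpha=s(suf_k(w))$, and she hands over iff $|u\alpha O|\ge k$. This produces infinitely many handovers.

We claim that the class $suf_k(w)$ always lies in $Z$. It does initially. A history with view $w\alpha O$ supplies a transition, allowed by $s$, from class $suf_k(w)$ to class $suf_k(w\alpha O)$. Hence the latter class lies in $Z$ too. At a handover, $suf_k(u\alpha O)=suf_k(w\alpha O)$. This proves the claim, and by (A′) all the first components are good.

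For (B), fix a winning strategy with a handover in every $N$ consecutive rounds. All the first components $w$ on its plays satisfy $|w|<|h|+2N$. Let $Z$ be the union of the sets $Cyl(w)$ over these components. It contains $Cyl(w_0)$, is closed under $\sim_a$, and satisfies $tr(\psi)$ by (B′).

For each class in $Z$, choose a finite play of the strategy that ends in a position $(w,u)$ with the class inside $Cyl(w)$. Assign to the class the action $\alpha$ prescribed after that play. By (∗), each resulting transition ends in some $Cyl(w\alpha O)$, which is contained in $Cyl(u\alpha O)$. When the opponent chooses $O$, one of these two views is the next first component. So the transition ends in $Z$, and $Z$ is an invariant. ∎

## 4 Discussion & Properties

We now establish the cost of deciding whether recall helps, and show that the large cutoffs are unavoidable.

### 4.1 Complexity for a Single Agent

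**Proposition 3.** *For negation-free single-agent formulae, deciding whether $rec(M,q,\varphi)<\infty$ is EXPTIME-complete. Hardness holds already for $\langle\!\langle a\rangle\!\rangle\mathsf G\,p$.*

*Proof.* By Proposition 2, evaluating $\Vdash$ requires solving, for each modality, a reachability or Büchi game of size $3^n\cdot\mathrm{poly}(|M|)$. This takes exponential time.

It is EXPTIME-hard to decide whether an agent with perfect recall can force an observable target from a known initial state [15, 6]. Take two copies of such a game, with corresponding states indistinguishable. Add a recognizable state $\iota$ leading to the initial state of the first copy, and let all the target states lead to $\iota$. Let $p$ be false exactly in the second copy. A view is then $p$-good iff it contains $\iota$.

If the agent can force the target, she wins the relay game from $\iota$ by doing so repeatedly and handing over at each return to $\iota$. Conversely, after the second handover the first component no longer includes the initial moment. If it is good, a return to $\iota$ has been forced. ∎

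### 4.2 Is the Cutoff Tight?

There are only $2^n$ knowledge sets, so one might expect that the pairs in the relay game are an artifact of the proof. The next theorem shows that they are needed.

**Theorem 2.** *For every $n\ge4$ there is a model with $n$ states, all reachable from a state $\iota$, and $O(3^n)$ actions, such that $M,\iota\models\langle\!\langle a\rangle\!\rangle\mathsf G\,p$ and*

$$3^{n-2}-2^{n-1}<rec(M,\iota,\langle\!\langle a\rangle\!\rangle\mathsf G\,p)<\infty .$$

*Proof.* Let $S$ be a set of $m=n-2$ states, and let $Q=S\cup\{\bot\}$. The classes of $a$ are $\{\iota\}$ and $Q$. Proposition $p$ is false only at $\bot$. From $\iota$ the system moves to any state of $S$.

Consider the pairs $(P,R)$ with $\emptyset\ne P\subseteq S$ and $P\cup\{\bot\}\subseteq R\subseteq Q$. There are $\ell=3^m-2^m$ of them. List them as $(P_1,R_1),\dots,(P_\ell,R_\ell)$ by non-increasing $|R|$, breaking ties by non-increasing $|P|$. Then:

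- $(P_1,R_1)=(S,Q)$ and $|R_\ell|=2$;
- the pairs with $R=Q$ are the first $2^m-1$;
- if $P_j\subseteq P_i$ and $R_j\subseteq R_i$, then $i\le j$.

In $Q$, the agent has the action *wait*, which preserves the state, and actions $\alpha_1,\dots,\alpha_\ell$. For $i<\ell$, action $\alpha_i$ leads from $P_i$ to any state of $P_{i+1}$, from $R_i\setminus P_i$ to any state of $R_{i+1}$, and from elsewhere to any state of $Q$. Action $\alpha_\ell$ leads from $R_\ell$ to any state of $S$, and from elsewhere to any state of $Q$. All the states are reachable, and waiting forever is a memoryless winning strategy.

To win the relay game, the agent hands over after the first step, reaching the knowledge sets $(S,Q)$. Playing $\alpha_1,\dots,\alpha_{\ell-1}$ takes her through the whole list. After $\alpha_\ell$ both sets equal $S$, and a handover restores $(S,Q)$. By Theorem 1 the threshold is finite.

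Now suppose that $M^k$ has an invariant containing $\iota$. Since the agent observes nothing inside $Q$, its strategy produces a single action sequence $\beta_1\beta_2\dots$ after the first step. Let $X_r$ and $Y_r$ be the sets reached by $\beta_1\dots\beta_r$ from $S$ and from $Q$, respectively. No $X_r$ contains $\bot$. The invariant contains the class $Q\beta_1Q\dots\beta_kQ$, so $\bot\notin Y_k$.

Let $t\le k$ be least with $\bot\notin Y_t$. For $r<t$, the pair $(X_r,Y_r)$ occurs in the list at some index $j(r)$, and $j(0)=1$. Waiting does not change the pair. If $\beta_{r+1}=\alpha_i$, there are three possibilities.

- $Y_r\not\subseteq R_i$. Then $Y_{r+1}=Q$, so $j(r+1)\le2^m-1$.
- $Y_r\subseteq R_i$ and $i<\ell$. Since $\bot\notin X_{r+1}$, we have $X_r\subseteq P_i$. Hence $i\le j(r)$, and $j(r+1)=i+1\le j(r)+1$.
- $Y_r\subseteq R_i$ and $i=\ell$. Since $|R_\ell|=2$, we have $j(r)=\ell$.

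Only the last possibility removes $\bot$. Therefore $\ell=j(t-1)\le(2^m-1)+(t-1)$, which gives $k\ge t>3^m-2^{m+1}$. ∎

### 4.3 Nesting the Abilities of Different Agents

In Proposition 2, each nested modality may cost a further exponential. No fixed number of exponentials suffices. Put $t_0=1$ and $t_{j+1}=2^{t_j}$.

**Theorem 3.** *For each $d\ge1$ there are a model $M_d$ with six agents and a negation-free individual formula $\varphi_d$, both of size $2^{\mathrm{poly}(d)}$, such that*

$$t_{d-1}-2^{\mathrm{poly}(d)}\le rec(M_d,\iota,\varphi_d)<\infty .$$

*Proof.* We describe the model first, and then a formula that demands a very long history.

**The model.** Agent $0$ writes a word over the symbols $0$, $1$ and $[_j$, $]_j$ for $j\le d$. Each letter also carries five binary marks, on separate tracks. Her action is the next marked letter. Variable $x_i$ denotes the first position marked on track $i$, if there is one.

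Below we use finitely many regular properties of marked words, called *tests*. The initial state $\iota$ represents the empty word. Every other state records the last letter and the states of deterministic automata for the tests, so that tests can serve as propositions. We keep only the reachable states.

Agent $0$ has perfect information. Each agent $i\in\{1,\dots,5\}$ has a single action, recognizes $\iota$, and otherwise sees the last letter without its $i$th mark.

Histories from $\iota$ are thus marked words. On these, the limit semantics of $K_i\psi$ says that $\psi$ holds after every change of track $i$. That of $\langle\!\langle0\rangle\!\rangle\mathsf F\psi$ says that $\psi$ holds in some extension of the word. Define

$$
\begin{aligned}
\forall x_i\,\psi&\equiv K_i(x_i\text{ is defined}\to\psi),\\
\mathsf{New}\,x_i\,\psi&\equiv\langle\!\langle0\rangle\!\rangle\mathsf F\big(\text{the word is nonempty}\wedge K_i(x_i\text{ is the last position}\to\psi)\big).
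\end{aligned}
$$

Extending a word does not move the variables that are already defined. We have no existential quantifier over positions, since it would require negation. Instead, $\mathsf{New}$ lets agent $0$ write a fresh copy of the desired witness.

**Counters.** The only *$0$-shape* is $[_0\,]_0$. It has no digits, and its value is $0$. A *$(j+1)$-shape* is a word

$$[_{j+1}\,B_0b_0\dots B_rb_r\,]_{j+1},$$

where $r\ge0$, the *children* $B_i$ are $j$-shapes, and $b_i\in\{0,1\}$ is the *bit of* $B_i$. The *digits* of the shape are $b_0,\dots,b_r$, and its value is $\sum_i b_i2^i$.

The $0$-shape is a *$0$-block*. A $(j+1)$-shape is a *$(j+1)$-block* if its children are $j$-blocks with values $0,1,\dots,t_j-1$, in this order. There is exactly one $j$-block of each value below $t_j$. We refer to an occurrence of a shape by the position of its closing bracket.

We construct $Block_j(x)$, which holds iff $x$ is a $j$-block, and $Diff_j(x,y)$, which holds of two $j$-blocks iff their values differ. The formula $Block_0$ is a test, and $Diff_0$ is false. Let

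$$
\begin{aligned}
Diff_{j+1}(x,y)\equiv\mathsf{New}\,z\,\big(&Block_j(z)\wedge\forall x'\,\forall y'\\
&(Same(x,y,x',y')\to Diff_j(x',z)\vee Diff_j(y',z))\big).
\end{aligned}
$$

The test $Same$ says that $x'$ is a child of $x$, $y'$ is a child of $y$, and their bits agree. If $z$ has value $i$, the universal part says exactly that the $i$th digits of $x$ and $y$ differ. Hence $Diff_{j+1}$ is correct.

Let $Block_{j+1}(x)$ be the conjunction of:

1. the test that $x$ is a $(j+1)$-shape, all the digits of its first child are $0$, and its last child is the only one whose digits are all $1$;
2. $\forall y\,(y\text{ is a child of }x\to Block_j(y))$;
3. if $j\ge1$, the formula $\forall y\,\forall y'\,(Clash(x,y,y')\to Diff_{j-1}(y,y'))$.

The test $Clash$ says that $y$ and $y'$ are children of two consecutive children of $x$, in this order, and that the bit of $y'$ differs from the incremented bit of $y$. The incremented bit is the bit of $y$, flipped iff all the earlier siblings of $y$ have bit $1$.

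For $j=0$, item 1 says that $x$ has exactly one child. For $j\ge1$, given item 2, item 3 says that consecutive values increase by one modulo $t_j$. Together with item 1, this proves correctness.

Every subformula has at most five free variables, so five tracks suffice after renaming. Only tests are negated, and the formulae have size $2^{O(d)}$. There are $O(d)$ distinct tests. Each is recognized by a nondeterministic automaton of size polynomial in $d$, which follows the bracket level in at most two shapes and keeps a constant number of bits. Thus $M_d$ has $n=2^{\mathrm{poly}(d)}$ states.

**The threshold.** Let $\varphi_d\equiv\mathsf{New}\,x\,Block_d(x)$, and write it as $\langle\!\langle0\rangle\!\rangle\mathsf F\psi$. We have $\iota\Vdash\varphi_d$, so the threshold is finite.

Suppose that $M_d^k,\iota\models tr(\varphi_d)$. By Proposition 1(3), some history $h$ of length at most $k$ satisfies $tr(\psi)$. Since all the states are reachable, $h$ is a suffix of a history $g$ from $\iota$ with $|g|<k+n$. By (A) and (C) from the proof of Theorem 1, $g\Vdash\psi$. So $g$ ends with a $d$-block, and $k+n>t_{d-1}$. ∎

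## 5 Beyond the Decidable Fragment

Theorem 1 excludes larger coalitions and negated modalities. We show that neither restriction can be dropped. In both cases, undecidability also rules out a computable bound on finite thresholds, because one could model check $M^k$ for all $k$ up to that bound.

### 5.1 Coalitions of Two Agents

**Theorem 4.** *It is undecidable whether $rec(M,\iota,\langle\!\langle a,b\rangle\!\rangle\mathsf G\,p)<\infty$. This holds even if all the states are reachable from $\iota$, the coalition makes no choice after the first step, and it has a memoryless winning strategy.*

*Proof.* Consider deterministic Turing machines that move the head by one cell in each step. A configuration may have arbitrary symbols in all the cells of $\mathbb Z$. Hooper [7] proved that it is undecidable whether such a machine has an infinite run from some configuration.

Call a machine *confined* if there is $T$ such that no run takes the head more than $T$ cells away from its starting cell. A machine that is not confined has arbitrarily long runs, and so an infinite one by compactness. For a confined machine, we can find $T$ by search and then look for a cycle on $2T+1$ cells. Thus a test for confinement would solve Hooper's problem. It suffices to construct a model whose threshold is finite iff a given machine is confined.

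**The model.** Write a configuration as a bi-infinite word. The scanned cell also carries the control state, and every other cell is tagged as lying left or right of the head. A step is then a rewriting $xy\to x'y'$ of two adjacent cells.

The model has a state for each cell symbol, in which both agents see that symbol. We call these *left*, *head* and *right* states. For each rewriting $r:xy\to x'y'$ there are states $r^1,r^2$. In them, $a$ sees $x$ and $y$, respectively, and $b$ sees $x'$ and $y'$. There are also states $\iota$ and $e$, recognized by both agents. The transitions are:

- from a left state to any left state, head state, or state $r^1$;
- from $r^1$ to $r^2$;
- from a head state, a state $r^2$, or a right state to any right state;
- from $\iota$, by action *go* of $a$ to any right state, and by action *err* of $a$ to $e$;
- from $e$ to any left state.

Outside $\iota$, the agents $a,b$ have one action each. Proposition $p$ holds exactly at $\iota$ and the right states, so *go* wins. We ignore the opponent's actions in histories, as neither agent sees them.

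A *row* is a pair $(c,c')$ of configurations such that $c'$ equals $c$ or is its successor. A row spells a bi-infinite path of the model. Its *window* is the part of that path on cells $0,\dots,k$. In the window, $a$ sees those cells of $c$, and $b$ sees those cells of $c'$. Every history of length $k$ that avoids $\iota$ and $e$ is the window of a row.

**Case 1: the machine is not confined.** Suppose that $M^k$ has an invariant $Z\ni\iota$. Its strategy must play *go*, so $Z$ contains all the windows consisting of right states. After a shift, some run of the machine visits both cell $-1$ and cell $k$. For consecutive configurations $c,c'$ of that run, the windows satisfy

$$(c,c)\sim_a(c,c')\sim_b(c',c').$$

Hence all these windows lie in one common knowledge class. When the head of $c$ is at $-1$, the window of $(c,c)$ consists of right states and belongs to $Z$. When the head is at $k$, it ends in a head state and violates $p$. This is a contradiction.

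**Case 2: the machine is confined, with bound $T$.** Write $c\approx c'$ if the configurations are connected by forward and backward steps. By determinism, the runs from $c$ and $c'$ then meet, so their heads are at most $2T$ apart. Call $c$ *tame* if it is $\approx$-equivalent to a configuration whose head is at a cell $\le0$. The head of a tame configuration is at a cell $\le2T$. In a row, either both components are tame or neither is.

Put $k=2T+1$. We claim that tameness depends only on cells $0,\dots,k$. Let $c$ be tame, and let $\hat c$ agree with $c$ on these cells. If the head of $c$ is at a cell $\le0$, the content of cell $0$ shows that the same is true of $\hat c$. Otherwise, take a shortest chain of forward and backward steps that brings the head of $c$ to cell $0$. All its configurations are tame, so it rewrites only cells among $0,\dots,2T$. The same rewritings apply to $\hat c$, which proves the claim.

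Let $Z$ consist of the windows of tame rows, together with the histories of length at most $k$ that start at $\iota$ and avoid $e$. We check that $Z$ is an invariant for *go*.

All the elements of $Z$ satisfy $p$, since cell $k$ lies to the right of both heads of a tame row. The windows in $Z$ are closed under $\sim_a$ and $\sim_b$ by the claim. The other histories in $Z$ are closed under these relations because $\iota$ and $e$ are recognizable.

A transition from the window of a tame row appends a right state. Put its symbol in cell $k+1$ of both configurations, and shift them one cell to the left. Both operations preserve tameness, and the window of the new row is the successor. Finally, the successor of a history in $Z$ that starts at $\iota$ either still starts at $\iota$ or consists of right states. In the latter case it is the window of a row with the head at $-1$, which is tame. ∎

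### 5.2 Negated Abilities

With negation, a formula can detect the moment at which an agent forgets. The window then acts as a timer.

**Proposition 4.** *For single-agent formulae with negation, it is undecidable whether $rec(M,q,\varphi)<\infty$.*

*Proof.* Consider timers $0,1,2$. A timer is *expired* if it was not restarted in any of the last $k$ steps. We simulate a deterministic two-counter machine, started on zero counters, by a finite controller. The controller reads the set of expired timers and selects those to restart in the next step. It does not depend on $k$.

The first step restarts all the timers. A round begins when timer $0$ expires. Counter $i\in\{1,2\}$ is represented by the delay between the expiry of timer $0$ and that of timer $i$. Thus both zero tests can be read at the beginning of the round, and they determine the changes $\delta_1,\delta_2\in\{-1,0,1\}$ to the counters. Put $\delta_0=0$. The controller restarts timer $i$ exactly $2+\delta_i$ steps after its expiry, which changes its delay by $\delta_i$. If timer $0$ expires again before both other timers have been restarted, the controller enters a rejecting sink. This happens exactly when a counter would exceed $k$. Hence the controller reaches *halt* for some $k$ iff the machine halts.

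A state of the model consists of a controller state, a set of timers announced as expired, and bits $r_0,r_1,r_2$. All the combinations are states. The agent sees everything except the bits, and her action is the next announcement. The controller runs on the announcements. Restarting timer $i$ makes $r_i$ true, and otherwise the bits do not change. In $q$, the controller is in its initial state, all the timers are announced, and all the bits are false.

In $M^k$, the formula $K_ar_i$ holds iff the remembered history contains a restart of timer $i$. Let $e_i$ say that timer $i$ is announced, and put

$$\varphi\equiv\langle\!\langle a\rangle\!\rangle\Big(\bigwedge_{i}\big((e_i\wedge\neg K_ar_i)\vee(\neg e_i\wedge K_ar_i)\big)\Big)\,\mathsf U\,halt .$$

The translation preserves both operands. The left one says that the announcement is truthful. By Proposition 1(3), $M^k,q\models tr(\varphi)$ implies that the truthful run halts. Conversely, both operands are constant on classes, and each action determines the next class. So if the truthful run halts, backward induction with Proposition 1(2) places $q$ in the least fixpoint. ∎

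## 6 Conclusions

Adding recall is a natural response to an inconclusive fixpoint bound. We have shown that, for negation-free specifications of individual abilities, one can decide in advance whether it will help. For a single agent, the worst-case amount of recall is governed by pairs of knowledge sets, which explains the order $3^n$. Nesting different agents makes the amount non-elementary. Coalitions of two agents, or negation, leave no computable bound.

These are worst-case results about the approximation, and we have not studied the thresholds of practical benchmarks. We also leave open whether the base $3$ can be attained with a fixed set of actions, and whether two agents suffice in Theorem 3.
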